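\documentclass{amsart}

\usepackage{bbm}

\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\cal{\mathcal}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand\croc[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\ensuremath{\mathbbm{1}_{\left\{#1\right\}}}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Universality of Threshold Allocation Schemes]{Universality of Threshold Allocation Schemes on a Single Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A saturated link receives Poisson flows of requests with various bit rates and exponential service times of mean one. If all requests are downgraded above a common occupancy threshold, it is known that the limiting dynamical system in Kelly's scaling has a unique, globally attracting fixed point. We prove that, with thresholds depending on the class, these dynamical systems are universal. For every smooth inward-pointing vector field on a simplex, there is a link whose limit follows this field on a globally attracting invariant manifold, up to an arbitrarily small $C^r$ error and a change of time unit. The same holds for classical trunk reservation. The links we construct have many classes and widely spread parameters. They can have any number of metastable states, or be chaotic. There is also a link whose unique fixed point predicts that some class gets its requested rate with probability close to one, while the true equilibrium probability is close to zero. In contrast, if allocated rates decrease by at most one unit per unit of occupancy, the fixed point is unique and globally attracting.
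\end{abstract}

\maketitle

\hrule

\vspace{-3mm}

\tableofcontents

\vspace{-10mm}

\hrule

\bigskip

\section{Introduction}
A link which cannot carry all of its traffic has two simple defenses. It can turn away some classes of requests before it is full; this is trunk reservation, see Kelly~\cite{Kelly} and Hunt and Laws~\cite{HL}. It can also serve them at a reduced bit rate, as in adaptive video streaming. In both cases the decision is made by comparing the occupancy with a threshold, and in general the invariant distribution has no product form.

The standard way to evaluate such a policy on a large link is to derive a limiting differential equation for the numbers of jobs and to compute its fixed point. The method is justified when the fixed point attracts all trajectories. Fricker et al.~\cite{FGRT} have carried out this program for downgrading with one threshold. The question studied here is whether it can be carried out for general threshold policies on one link. We show that it cannot, because the limiting equations can reproduce any robust behavior of a smooth dynamical system.

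\subsection*{Threshold Policies}
Requests of class $j$, $1{\leq}j{\leq}J$, arrive as a Poisson process with rate $\lambda_jN$ and ask for an integer bit rate $A_j$. Throughout the paper, all service times are exponential with mean $1$. Let $m$ be the difference between the occupancy of the link and a reference level $C_0^N{\sim}c_0N$. Each class has an integer threshold $\theta_j$ which does not depend on $N$. On the arrival of a class $j$ request,
\begin{itemize}
\item if $m{<}\theta_j$, it gets the rate $A_j$;
\item if $m{\geq}\theta_j$, it gets the rate $1$ under the {\em downgrading policy}, provided that the link is not full, and it is rejected under {\em trunk reservation}.
\end{itemize}
The offered load $\sum_j\lambda_jA_jN$ is larger than the capacity. For downgrading, the total arrival rate $\Lambda{=}\sum_j\lambda_j$ is less than $c_0$.

When all $\theta_j$ are equal, the downgrading policy is that of Fricker et al.~\cite{FGRT}. Their results show that the equilibrium probability of obtaining the requested rate converges to its value at the fixed point, which is
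\begin{equation}\label{pim}
\pi^-=(c_0{-}\Lambda)\Big/\Big(\sum_{j=1}^J\lambda_jA_j{-}\Lambda\Big).
\end{equation}

\subsection*{The Limiting Dynamics}
As $N$ gets large, the numbers of jobs at each bit rate, divided by $N$, follow an equation $\dot x{=}F(x)$ on the set of saturated states. Our main result, Theorem~\ref{thuniv}, concerns the vector fields $F$ which can occur. Let $V$ be a smooth vector field on the $n$-dimensional simplex, pointing strictly inward at the boundary. For each of the two policies there is a link whose limiting system has a globally attracting invariant manifold on which, after a change of time unit, $F$ is as close to $V$ as one wishes in the $C^r$ norm. The link uses $2n{+}2$ bit rates, besides the rate $1$ of downgraded jobs.

It follows that, for both policies,
\begin{enumerate}
\item a link can have any number of stable fixed points, each of which traps the process for a time exponential in $N$ (Corollary~\ref{cormeta});
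\item for any $\delta{>}0$, there is a link with a {\em unique} fixed point at which some class gets its requested rate with probability at least $1{-}\delta$, although the equilibrium probability of this event converges to a number at most $\delta$ (Corollary~\ref{corfp});
\item the limiting system of a link can be chaotic (Corollary~\ref{corchaos}).
\end{enumerate}
These are existence results. The links are built from $V$ and are heavily overloaded. They have many classes, and their bit rates and arrival rates have very different orders of magnitude. We make no claim about typical values of the parameters.

A simple change in the downgrading policy removes all these phenomena. If the rate given to each class decreases by at most one unit when the occupancy increases by one unit, then the fixed point is unique, attracts every trajectory and gives the limit of the equilibrium distribution. See Theorem~\ref{thgrad}.

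The scaling is that of Kelly~\cite{Kelly86}, and the averaging principle behind the limiting equation is due to Hunt and Kurtz~\cite{HK}. For uncontrolled loss networks, Zachary~\cite{Zachary} proved that all trajectories converge to a single fixed point. The closest work on controlled links is that of Bean et al.~\cite{Bean,Bean2}. They study the fixed point equations of a single link and their relation with the equilibrium behavior, and~\cite{Bean2} contains an example of a bistable link under an acceptance control. See also the survey of Zachary and Ziedins~\cite{ZZ}.

With several resources, other particular instabilities are known. Multiple stable points appear in Gibbens et al.~\cite{GHK} and Antunes et al.~\cite{AFRT}, and pathological limits in Hunt~\cite{Hunt}. For systems with several server pools, Stolyar and Yudovina~\cite{SY} find unstable fixed points and Perry and Whitt~\cite{PW} find oscillations. For one link with fixed thresholds and identically distributed exponential service times, we know of no earlier example of a periodic orbit.

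Universality results have a long history in other areas, see Smale~\cite{Smale} for competing species and Pol\'a\v{c}ik~\cite{Polacik} for parabolic equations. From them we take the idea of realizing a prescribed field on an invariant manifold. The difficulty here is that the policy observes a single integer, and each class reacts to it monotonically. The proof has two steps.
\begin{enumerate}
\item Refill rules. With a hierarchy of arrival rates, thresholds can imitate an essentially arbitrary rule for choosing the next admitted job as a function of the free capacity.
\item Sampling. For suitable bit rates, the digits of the free capacity record the types of $k$ jobs which have left and have not been replaced. They form a multinomial sample of the population. The rule uses this sample to admit, rarely, a very large job, whose place is later taken by jobs of a chosen type.
\end{enumerate}
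The resulting drift is close to a Bernstein polynomial. Evaluating a function of unknown frequencies from a sample in this way is the idea of the Bernoulli factory of Keane and O'Brien~\cite{KO}.

\subsection*{Outline of the paper}
Section~\ref{Model} defines the policies. Section~\ref{SecScal} gives the averaging principle, with the exponential bounds and the regularity estimates needed later. The universality theorem is proved in Section~\ref{SecReal}. Its consequences for the stochastic system, and gradual downgrading, are the subject of Section~\ref{App}.

\section{Model description}\label{Model}
We write $\N{=}\{0,1,\ldots\}$ and denote by $|x|$ the $\ell^1$ norm of a vector. The letters $K$, $\kappa$, $\gamma$ denote positive constants which may change from line to line.

\subsection{Allocation policies}
Class $j$ has arrival rate $\lambda_jN{>}0$ and requests the integer rate $A_j{\geq}1$. Several classes may request the same rate. An admitted job keeps its allocated rate until it leaves. The occupancy is the sum of the allocated rates; it is written $C_0^N{+}m$. A class $j$ request which finds the value $m$ is given the rate $A_j(m)$, the value $0$ meaning rejection.

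\begin{definition}
The three policies considered are the following.
\begin{itemize}
\item[${\cal T}$.] Trunk reservation: $A_j(m){=}A_j$ if $m{<}\theta_j$, and $A_j(m){=}0$ otherwise.
\item[${\cal D}$.] Downgrading: $A_j(m){=}A_j$ if $m{<}\theta_j$, and $A_j(m){=}1$ otherwise.
\item[${\cal G}$.] Gradual downgrading: $A_j(m){=}A_j$ near $-\infty$, $A_j(m){=}1$ near $+\infty$, and $A_j(m){-}A_j(m{+}1){\in}\{0,1\}$ for all $m$.
\end{itemize}
\end{definition}
Under ${\cal T}$ the capacity is $C^N{=}C_0^N{+}\max_j(\theta_j{+}A_j{-}1)$. Thus a request is accepted if and only if it leaves free a fixed number of units depending on its class, which is the usual form of trunk reservation. Under ${\cal D}$ and ${\cal G}$ the capacity $C^N$ is a separate parameter, and a request which finds the link full is lost. For these two policies we assume, as in~\cite{FGRT}, that some class requests the rate $1$.

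Let ${\cal A}$ be the set of nonzero values of the functions $A_j(\cdot)$. For $a{\in}{\cal A}$ and $x{\in}\R^{\cal A}$, put
\[
g_a(m)=\sum_{j=1}^J\lambda_j\ind{A_j(m)=a},\qquad \croc{{\cal A},x}=\sum_{a\in{\cal A}}a\,x_a .
\]

\subsection{Scaling Regime}
The $\lambda_j$ and the functions $A_j(\cdot)$ are fixed, and $C_0^N/N$ converges to $c_0$. Under ${\cal D}$ and ${\cal G}$, $C^N/N$ converges to $c$. A {\em link} is a set of such parameters with $\gcd(A_1,\ldots,A_J){=}1$ and
\begin{equation}\tag{$R$}\label{Cond}
\begin{cases}
0<c_0<\sum_j\lambda_jA_j&\text{ for }{\cal T},\\
\Lambda<c_0<c<\sum_j\lambda_jA_j&\text{ for }{\cal D}\text{ and }{\cal G}.
\end{cases}
\end{equation}
The second line is the saturation condition of~\cite{FGRT}.

\begin{definition}
For $a{\in}{\cal A}$, let $L_a^N(t)$ be the number of jobs with rate $a$ at time $t$, and
\[
X^N(t)=L^N(t)/N,\qquad m^N(t)=\croc{{\cal A},L^N(t)}-C_0^N .
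\]
The set of saturated states is ${\cal H}{=}\{x{\in}\R_+^{\cal A}:\croc{{\cal A},x}{=}c_0\}$.
\end{definition}
The Markov process $(L^N(t))$ has a finite state space and can reach the empty state from anywhere. It therefore has a unique invariant distribution. We denote by $\Omega^N$ its generator and by $\Pi^N$ the law of $X^N$ at equilibrium.

\section{Scaling Results}\label{SecScal}
The process $(m^N(t))$ moves $N$ times faster than $(X^N(t))$. When the latter is frozen at $x$, one obtains the following process.
\begin{definition}
For $x{\in}\R_+^{\cal A}$, the $Q$-matrix $Q_x$ on $\Z$ is given by
\[
Q_x(m,m{+}a)=g_a(m),\qquad Q_x(m,m{-}a)=x_a,\qquad a\in{\cal A}.
\]
\end{definition}
We need to differentiate invariant distributions with respect to parameters. The next lemma does this uniformly in a spatial scale $q$, even though the residue modulo $q$ may mix slowly. The case $q{>}1$ is used only in Proposition~\ref{propD}.

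\begin{lemma}\label{lemreg}
Let $Z$ be a compact convex polytope, $q{\geq}1$ an integer and $(Q_z,z{\in}Z)$ a family of $Q$-matrices on $\Z$. Assume that, for some $K_0$ and some positive function $\omega$,
\begin{itemize}
\item[(a)] $Q_z$ is a polynomial in $z$ of degree at most $K_0$, the rows of its coefficients have $\ell^1$ norm at most $K_0$, and its jumps have size at most $K_0q$;
\item[(b)] $\mathrm{sgn}(m)\sum_{m'}Q_z(m,m')(m'{-}m)\leq -q/K_0$ for $|m|{\geq}K_0q$;
\item[(c)] the process reduced modulo $q$ is an irreducible random walk on $\Z/q\Z$;
\item[(d)] for every $R$, if $m{\equiv}m'$ modulo $q$ and $|m|,|m'|{\leq}Rq$, then the distributions $e^{Q_z}(m,\cdot)$ and $e^{Q_z}(m',\cdot)$ have a common part of mass at least $\omega(R)$.
\end{itemize}
Then $Q_z$ has a unique invariant distribution $\pi_z$, and $z{\mapsto}\pi_z$ is smooth from $Z$ to $\ell^1(\Z)$. Its $C^r$ norm and the mean of $|m|/q$ under $\pi_z$ are bounded in terms of $r$, $Z$, $K_0$ and $\omega$ only.

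When $q{=}1$, Condition~{\rm (d)} holds as soon as, for each $z$, some state is accessible from all states. In this case $e^{tQ_z}(m,\cdot)$ converges to $\pi_z$ as $t{\to}\infty$, uniformly in $z$, for each $m$.
\end{lemma}
\begin{proof}
Let $W(m){=}\exp(\beta|m|/q)$. By (a), (b) and a Taylor expansion, for $\beta$ small one has $Q_zW{\leq}K{-}\gamma W$. Hence invariant distributions exist, they all satisfy $\pi(W){\leq}K/\gamma$, and $e^{tQ_z}W{\leq}e^{-\gamma t}W{+}K_1$ with $K_1{=}K/\gamma$.

We follow the argument of Hairer and Mattingly~\cite{HM}, for congruent states only. For a signed measure $\nu$, let $\|\nu\|{=}\sum_m(1{+}\eta W(m))|\nu(m)|$, where $\eta{>}0$ is chosen below. Take distinct congruent $m$, $m'$, and put $S{=}W(m){+}W(m')$, so that $\|\delta_m{-}\delta_{m'}\|{=}2{+}\eta S$. If $o$ is the common mass in (d), then
\[
\|(\delta_m{-}\delta_{m'})e^{Q_z}\|\leq 2(1{-}o)+\eta e^{-\gamma}S+2\eta K_1 .
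\]
When $S{\geq}S_0{=}4K_1/(1{-}e^{-\gamma})$, the right-hand side is at most $2{+}\eta S(1{+}e^{-\gamma})/2$. When $S{<}S_0$, Condition (d) gives $o{\geq}\omega_0$ for a constant $\omega_0{>}0$, and with $\eta{=}\omega_0/(2K_1)$ it is at most $2{-}\omega_0{+}\eta e^{-\gamma}S$. In both cases it is at most $\varrho(2{+}\eta S)$, for a constant $\varrho{<}1$.

Let $E_0$ be the space of measures of finite norm with zero mass on each residue class. Any $\nu{\in}E_0$ is a nonnegative combination of such differences $\delta_m{-}\delta_{m'}$ for which the norms add up. Hence $\|\nu e^{Q_z}\|{\leq}\varrho\|\nu\|$. By (c), $Q_z$ maps $E_0$ into itself. Its restriction to $E_0$ therefore has the inverse $-\int_0^\infty e^{tQ_z}\diff t$, whose norm is bounded in terms of the given constants.

Let $\nu_0$ be uniform on $\{0,\ldots,q{-}1\}$. By (c), $\nu_0Q_z{\in}E_0$, and $\pi{-}\nu_0{\in}E_0$ for any invariant distribution $\pi$. Consequently
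\[
\pi=\nu_0-(\nu_0Q_z)\left(Q_z|_{E_0}\right)^{-1}.
\]
This proves uniqueness. It also gives the $C^r$ bounds, since by (a) the operator $Q_z$ and its derivatives in $z$ are uniformly bounded for $\|\cdot\|$.

If $q{=}1$ and some state is accessible from all states, the common mass in (d) is positive and continuous in $z$, so (d) follows by compactness. The convergence holds because $\delta_m{-}\pi_z{\in}E_0$.
\end{proof}

For a link, the lemma applies to $(Q_x,x{\in}{\cal H})$ with $q{=}1$. Indeed the drift at $m$ is $\croc{{\cal A},g(m)}{-}c_0$, so that~\eqref{Cond} gives (b). Moreover a state $m_*$ at which every class gets its requested rate is accessible from everywhere. One first goes far below $m_*$ by departures, and then uses the fact that every large integer is a sum of terms $A_j$.

\begin{definition}[Limiting Vector Field]
For $x{\in}{\cal H}$, let $\pi_x$ be the invariant distribution of $Q_x$, and
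\[
F(x)=\pi_x(g)-x,\qquad P_j(x)=\pi_x\left(\{m:A_j(m){=}A_j\}\right).
\]
\end{definition}
The field $F$ is smooth. The mean drift under $\pi_x$ is zero, which reads $\croc{{\cal A},F(x)}{=}0$, and $F_a(x){\geq}0$ when $x_a{=}0$. Hence $F$ generates a semiflow $(\phi_t)$ on ${\cal H}$. Under ${\cal T}$ and ${\cal D}$ the last inequality is strict, since $\pi_x(m_*){>}0$, so that fixed points have positive coordinates.

A {\em complete orbit} is a solution of $\dot x{=}F(x)$ in ${\cal H}$ defined for all $t{\in}\R$. The union of the complete orbits is the global attractor ${\cal K}{=}\bigcap_{t\geq0}\phi_t({\cal H})$. It attracts every trajectory and carries every invariant probability of $(\phi_t)$.

Under ${\cal D}$ with a common threshold, $g$ takes only two values and the relation $\croc{{\cal A},F(x)}{=}0$ determines their weights. One finds that $\pi_x(m{<}\theta_1)$ is the constant~\eqref{pim} and that $F(x){=}x^*{-}x$ for some $x^*$. With several thresholds this relation no longer determines $\pi_x(g)$.

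\subsection*{Averaging Principle}
The drift of $(m^N(t))$ at $m$ is $N\croc{{\cal A},g(m)}{-}C_0^N{-}m$, or less if the link is full. By~\eqref{Cond} there is $H$ such that, for $N$ large and $|m|{\geq}H$, it is directed toward $0$ and has modulus at least $\gamma N$. Jumps are bounded and occur at rate $O(N)$. Hence, for some $\beta_0{>}0$, one has $\Omega^Ne^{\beta_0|m|}{\leq}N(K{-}\gamma e^{\beta_0|m|})$, and
\begin{equation}\label{expmom}
\E\, e^{\beta_0|m^N(t)|}\leq e^{\beta_0|m^N(0)|}+K\ \text{ for all }t,\qquad \E\, e^{\beta_0|m^N|}\leq K\ \text{ at equilibrium}.
\end{equation}
In particular $X^N$ concentrates on ${\cal H}$ and, under ${\cal D}$ and ${\cal G}$, the equilibrium rejection probability is exponentially small. The next proposition is the averaging principle of Hunt and Kurtz~\cite{HK} for our model, with an exponential bound.

\begin{proposition}\label{propavg}
For $T,\delta{>}0$ there exist $\delta',\kappa{>}0$ such that, for $N$ large, any $x{\in}{\cal H}$ and any initial state with $|X^N(0){-}x|{\leq}\delta'$,
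\[
\P\Big(\sup_{t\leq T}|X^N(t)-\phi_t(x)|>\delta\Big)\leq e^{-\kappa N}.
\]
\end{proposition}
\begin{proof}
The two martingales used below have jumps of size $O(1/N)$ at rate $O(N)$. They exceed a fixed level on $[0,T]$ with exponentially small probability. Fix a small $\beta{>}0$.

For $M{\geq}H$, let $\psi(m){=}\sqrt{M^2{+}m^2}$. One has $\psi''{\leq}1/M$, $|\psi'|{\leq}H/M$ on $[-H,H]$, and $|\psi'|{\geq}1/2$ outside $[-M,M]$. Therefore
\[
\Omega^N\psi\leq N\left(K/M-\gamma\ind{|m|>M}\right),
\]
with $K$, $\gamma$ independent of $M$. Use the martingale associated with $\psi(m^N(t))/N$. If $M$ is large and $\delta'$ is small then, outside an event of exponentially small probability,
\begin{equation}\label{eqM}
\sup_{t\leq T}\frac{|m^N(t)|}{N}+\int_0^T\ind{|m^N(t)|>M}\diff t\leq\beta .
\end{equation}
Under ${\cal D}$ and ${\cal G}$ we take $\beta{<}c{-}c_0$, so that the link is then never full.

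For $S{>}0$ define
\[
\zeta(x,\cdot)=\int_0^S\Big(1{-}\frac{t}{S}\Big)e^{tQ_x}g\,\diff t,\qquad \bar g(x,\cdot)=\frac1S\int_0^Se^{tQ_x}g\,\diff t .
\]
These functions are bounded and Lipschitz in $x$, uniformly in $m$, and $Q_x\zeta{=}\bar g{-}g$. Hence the drift of $X^N{+}\zeta(X^N,m^N)/N$ is $\bar g(X^N,m^N){-}X^N{+}O(1/N)$. By Lemma~\ref{lemreg} one can choose $S$ so that $|\bar g(x,m){-}\pi_x(g)|{\leq}\beta$ for $x{\in}{\cal H}$ and $|m|{\leq}M$.

Extend $F$ to a Lipschitz function on $\R^{\cal A}$. When $|m^N|{\leq}M$, the point $X^N$ is within $o(1)$ of ${\cal H}$, and the drift is within $2\beta$ of $F(X^N)$. At other times the difference is bounded by a constant independent of $\beta$. With~\eqref{eqM} one gets, outside an event of exponentially small probability,
\[
\sup_{t\leq T}\Big|X^N(t)-X^N(0)-\int_0^tF(X^N(u))\diff u\Big|\leq K\beta ,
\]
with $K$ independent of $\beta$. Gronwall's inequality concludes the proof.
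\end{proof}

\begin{proposition}\label{propeq}
The equilibrium distributions of $(X^N,m^N)$ are tight. Each limit point has the form $\mu(\diff x)\pi_x(\diff m)$, where $\mu$ is an invariant probability of $(\phi_t)$.
\end{proposition}
\begin{proof}
Relation~\eqref{expmom} gives tightness and shows that the first marginal $\mu$ of a limit point $(X,m)$ is carried by ${\cal H}$. It is invariant by Proposition~\ref{propavg}. For $\varphi$ smooth and $h$ with finite support on $\Z$, the equilibrium mean of $N^{-1}\Omega^N[\varphi(X^N)h(m^N)]$ is zero. In the limit $\E[\varphi(X)Q_Xh(m)]{=}0$, so the law of $m$ given $X$ is invariant for $Q_X$.
\end{proof}

\section{Realization of Vector Fields}\label{SecReal}
An integer $r{\geq}1$ is fixed in this section.

\subsection{Refill Rules}
We first consider an idealized link which is refilled instantly whenever $m$ is negative. Let ${\cal A}$ be a finite set of positive integers with greatest common divisor $1$, and let $\Delta{=}\{x{\in}\R_+^{\cal A}:\croc{{\cal A},x}{=}1\}$.

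\begin{definition}
A {\em refill rule} is a family $(p(m,\cdot),m{<}0)$ of probability distributions on ${\cal A}$ which, for some $H{\geq}1$, does not depend on $m{\leq}{-}H$. For $x{\in}\Delta$, the $Q$-matrix $Q^p_x$ has the transitions
\[
Q^p_x(m,m{+}a)=p(m,a)\ \text{ if }m<0,\qquad Q_x^p(m,m{-}a)=x_a\ \text{ if }m\geq0 .
\]
The rule is {\em regular} if, for each $x{\in}\Delta$, some state is accessible from all states. In this case $\nu_x$ is the invariant measure of $Q_x^p$ normalized by $\nu_x(\N){=}1$, and
\[
F^p_a(x)=\sum_{m<0}\nu_x(m)p(m,a)-x_a,\qquad a\in{\cal A}.
\]
\end{definition}
The normalization expresses that the time spent in negative states is not counted. No monotonicity in $m$ is required of $p$.

\begin{proposition}[From Refill Rules to Trunk Reservation]\label{propT}
Let $p$ be a regular rule which uses every rate of ${\cal A}$, and let $\Theta{\subset}\N$ be finite. There is a sequence of ${\cal T}$-links with set of rates ${\cal A}$ and $c_0{=}1$, having a class with threshold $\theta$ for each $\theta{\in}\Theta$, along which $F$ converges to $F^p$ in $C^r(\Delta)$ and $\pi_x$ converges in $\ell^1$ to the restriction of $\nu_x$ to $\N$, uniformly in $x$.
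\end{proposition}
\begin{proof}
Let $0{<}\eta{\leq}1/2$. For $1{\leq}l{\leq}H$ and each $a$ with $p(-l,a){>}0$, create a class with request $a$, threshold $1{-}l$ and arrival rate $\eta^{-l}p(-l,a)$. For $\theta{\in}\Theta$, add a class with request $\min{\cal A}$, threshold $\theta$ and arrival rate $\eta$. Condition~\eqref{Cond} holds.

Multiply row $m$ of $Q_x$ by $t(m)$, where $t(m){=}1$ for $m{\geq}0$ and $t(m){=}\eta^{\min(|m|,H)}$ for $m{<}0$. For $m{<}0$ and $i{=}\min(|m|,H)$, the classes of the first kind contribute
\[
\sum_{l=1}^{i}\eta^{i-l}p(-l,a)
\]
to $t(m)g_a(m)$. The new $Q$-matrix is therefore a polynomial in $(x,\eta)$, equal to $Q^p_x$ at $\eta{=}0$. Its drift is at least $1{-}\eta^H$ for $m{\leq}{-}H$ and is $-1$ for large $m$. Lemma~\ref{lemreg} applies on $\Delta{\times}[0,1/2]$ with $q{=}1$, so its invariant distribution $\widetilde\pi$ is smooth in $(x,\eta)$, including at $\eta{=}0$. For $\eta{>}0$,
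\[
\pi_x(m)=\frac{\widetilde\pi(m)t(m)}{\widetilde\pi(t)},\qquad F(x)=\frac{\widetilde\pi(tg)}{\widetilde\pi(t)}-x .
\]
At $\eta{=}0$ the denominator is $\widetilde\pi(\N){>}0$, and these expressions become $\nu_x(m)\ind{m\geq0}$ and $F^p(x)$. It remains to let $\eta$ go to $0$.
\end{proof}

Downgrading is close to rejection when the requested rates are large. Given a ${\cal T}$-link with $c_0{=}1$ and an integer $q{\geq}2$, define a ${\cal D}$-link as follows. Class $j$ keeps its arrival rate, requests $1{+}qA_j$ and has threshold $q\theta_j$. One more class requests the rate $1$ and has arrival rate $1$. If $\Lambda$ is the new total arrival rate, the reference level is $c_0{=}\Lambda{+}q$. The offered load is $\Lambda{+}q\sum_j\lambda_jA_j{>}c_0$, so that $c$ can be chosen to satisfy~\eqref{Cond}. Objects attached to this link carry a superscript $q$.

Along the flow of $F^q$ one has
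\begin{equation}\label{count}
\frac{\diff}{\diff t}|x|=\Lambda-|x| .
\end{equation}
Hence $\{x{\in}{\cal H}^q:|x|{=}\Lambda\}$ is forward invariant and contains all complete orbits. Since $\Lambda{\geq}1$, the map $x{\mapsto}(x_{1+qa},a{\in}{\cal A})$ is an affine bijection from this set onto $\Delta$. We identify the two sets.

\begin{proposition}[From Trunk Reservation to Downgrading]\label{propD}
As $q$ goes to infinity, $F^q$ converges to $F$ in $C^r(\Delta)$, and $P_j^q$ converges to $P_j$ uniformly on $\Delta$.
\end{proposition}
\begin{proof}
We check that Lemma~\ref{lemreg} applies to $(Q_x^q,x{\in}\Delta)$ with constants independent of $q$. The total jump rate is $2\Lambda$ and (a) is clear. The drift is $-q$ above all thresholds and $q(\sum_j\lambda_jA_j{-}1)$ below them, which gives (b). All bit rates are congruent to $1$, so the residue of $m$ jumps by $+1$ and by $-1$ at rate $\Lambda$. This gives (c).

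For (d), let $m{-}m'{=}qd$ with $|m|,|m'|{\leq}Rq$. As $\gcd{\cal A}{=}1$, there are two lists of elements of ${\cal A}\cup\{0\}$ whose sums differ by $d$, with a common length $n_2$ depending only on $R$. Some $a{\in}{\cal A}$ has $x_{1+qa}{\geq}1/\sum_{a'\in{\cal A}}a'$. From each of $m$ and $m'$, perform $n_1$ departures of rate $1{+}qa$, then $n_2$ arrivals requesting $1{+}qa'$, with $a'$ running through the corresponding list. If $n_1$ is large, depending only on $R$, no arrival is downgraded and the two paths end at the same state. The probability of following such a path during one unit of time is bounded below, uniformly in $q$ and $x$. This proves (d).

The functions $F^q$ and $P^q_j$ are thus bounded in $C^{r+1}(\Delta)$. By the Arzel\`a--Ascoli theorem it is enough to prove pointwise convergence. Since $m{<}q\theta_j$ is equivalent to $\lfloor m/q\rfloor{<}\theta_j$, this amounts to showing that the law of $\lfloor m/q\rfloor$ under $\pi_x^q$ converges to $\pi_x$. These laws are tight by Lemma~\ref{lemreg}. For a bounded function $h$,
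\[
Q_x^q\big[h(\lfloor \cdot/q\rfloor)\big](m)=(Q_xh)(\lfloor m/q\rfloor)
\]
unless $m$ is congruent to $0$ or $-1$. The exceptional set has probability $2/q$ under $\pi^q_x$. Every limit point is therefore invariant for $Q_x$.
\end{proof}

\subsection{A Sampling Rule}
Let $n{\geq}1$, let $e_0,\ldots,e_n$ be the canonical basis of $\R^{n+1}$, and
\[
\Sigma=\{s\in\R_+^{n+1}:|s|=1\},\qquad \Sigma_\sigma=\{s\in\Sigma:\min_is_i\geq\sigma\}.
\]
Fix $0{<}\sigma{<}1/(n{+}1)$ and a smooth map $f{:}\Sigma{\to}\Sigma$ with positive coordinates. Our aim is to produce the vector field $f(s){-}s$. For a function of $s$, we denote by $\|\cdot\|_*$ the sum of its uniform norm on $\Sigma$ and its $C^r$ norm on $\Sigma_\sigma$.

The construction has three parameters: integers $k,b{\geq}2$, and $\eps{\in}[0,1]$. Put $D{=}(k{+}1)^n$. The set ${\cal A}$ consists of the {\em ordinary} rates
\[
a_0=D,\qquad a_i=D+(k{+}1)^{i-1},\quad 1\leq i\leq n,
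\]
and the {\em large} rates $B_0,\ldots,B_n$, where $B_l{=}b^{l+1}(D^2{+}2D)$ for $-1{\leq}l{\leq}n$. For $\alpha{\in}\N^{n+1}$, define
\[
m(\alpha)=kD-1-\sum_{i=0}^na_i\alpha_i,
\]
and let ${\cal U}_-{=}\{m(\alpha):|\alpha|{=}k\}$, ${\cal U}_+{=}\{m(\alpha):|\alpha|{=}k{-}1\}$ and ${\cal U}{=}{\cal U}_-{\cup}\,{\cal U}_+$. When $|\alpha|{\leq}k$, the integer $\sum_i(a_i{-}D)\alpha_i$ lies in $[0,D)$, and its digits in base $k{+}1$ are $\alpha_1,\ldots,\alpha_n$. It follows that ${\cal U}_-{\subset}[-D,-1]$, that ${\cal U}_+{\subset}[0,D)$, and that a point of ${\cal U}$ determines its vector $\alpha$. One can think of $\alpha_i$ as the number of vacant places of size $a_i$.

\begin{definition}\label{defrule}
At a state $m{<}0$, the rule $p_\eps$ admits a job as follows.
\begin{itemize}
\item If $m{=}m(\alpha){\in}{\cal U}_-$, the rate is $B_l$ with probability $\eps Df_l(\alpha/k)/B_l$, for $0{\leq}l{\leq}n$. Otherwise it is ordinary, equal to $a_i$ with conditional probability $\alpha_i/k$.
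\item If $m{\in}[-B_{-1},-1]\setminus{\cal U}_-$, the rate is uniform on $\{a_0,\ldots,a_n\}$.
\item If $-B_l{\leq}m{<}{-}B_{l-1}$ with $0{\leq}l{\leq}n$, the rate is $a_l$. If $m{<}{-}B_n$, it is $a_n$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemacc}
The rule $p_\eps$ is regular for every $\eps{\in}[0,1]$. The state accessible from all states can be taken in ${\cal U}_-$.
\end{lemma}
\begin{proof}
Assume first that $x_{a_i}{>}0$ for some $i$. We use only departures of rate $a_i$ and ordinary admissions. These lead to the interval $[-2D,2D)$ and do not leave it. There, as long as ${\cal U}_-$ has not been reached, any ordinary rate can be admitted at each visit to a negative state. Since $\gcd(a_0,a_1){=}1$, one can make $m$ congruent to $-1$ modulo $a_i$. By admitting only $a_i$ afterwards, one reaches $-1{=}m(ke_0)$. So ${\cal U}_-$ is accessible. From $m(\alpha){\in}{\cal U}_-$, admit repeatedly a rate $a_{i'}$ with $i'{\neq}i$ and $\alpha_{i'}{>}0$, each admission being followed by a departure of rate $a_i$. This leads to $m(ke_i)$.

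Otherwise $x_{B_l}{>}0$ for some $l$. Departures of rate $B_l$ and ordinary admissions lead to $[0,2D)$, and one more departure leads below $-B_{-1}$. The process then climbs to a point of $[-B_{-1},-B_{-1}{+}2D)$. The distance from this point to $-1$ is at least $D^2$, hence it is a sum of terms $D$ and $D{+}1$. The corresponding path to $-1$ stays below $-D$ before its last step, so it is allowed.
\end{proof}

By Lemma~\ref{lemreg}, the measure $\nu_x$ of the rule $p_\eps$ is smooth in $(x,\eps){\in}\Delta{\times}[0,1]$. Its support is contained in $[-B_n,B_n]$. We describe $x{\in}\Delta$ by the shares of capacity
\[
v_i=a_ix_{a_i},\qquad w_l=B_lx_{B_l},\qquad 0\leq i,l\leq n .
\]
Thus $|v|{+}|w|{=}1$. When $|w|{<}1$, we use the coordinates $(s,w)$ with $s{=}v/|v|{\in}\Sigma$. An ordinary departure has rate $a_i$ with probability
\[
u_i(s)=\frac{s_i}{a_i\Upsilon(s)},\quad\text{ where }\Upsilon(s)=\sum_{i=0}^n\frac{s_i}{a_i}.
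\]

The case $\eps{=}0$, $w{=}0$ will be called {\em unperturbed}. The set ${\cal U}$ is then closed: a departure creates a vacant place, and a vacant place chosen uniformly is filled. The detailed balance equations show that the invariant measure is
\begin{equation}\label{multi}
\nu_s^0(m(\alpha))=
\begin{cases}
\binom{k-1}{\alpha}u(s)^\alpha,&|\alpha|=k{-}1,\\[1mm]
\Upsilon(s)\binom{k}{\alpha}u(s)^\alpha,&|\alpha|=k .
\end{cases}
\end{equation}
Jobs of rate $a_i$ are admitted at rate $\Upsilon(s)u_i(s){=}x_{a_i}$. Every point of the face $\{w{=}0\}$ is therefore a fixed point of $F^{p_0}$.

\subsection{The Effect of a Large Job}
Attach the vector $a_ie_i$ to an admission of rate $a_i$, and $-a_ie_i$ to a departure of rate $a_i$.
\begin{definition}
Run the unperturbed process with parameter $s$ from $m$ until it is in ${\cal U}$, at the point $m(\alpha)$ say. Let $\chi_s(m){\in}\R^{n+1}$ be the expectation of $\sum_ia_i\alpha_ie_i$ plus the sum of the vectors attached to the jumps made.
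\end{definition}
For every $m{\in}\Z$, the first jump $m{\to}m'$ of the unperturbed process satisfies
\begin{equation}\label{harm}
\E\big(\text{attached vector}+\chi_s(m')-\chi_s(m)\big)=0 .
\end{equation}
Outside ${\cal U}$ this is the Markov property. Inside ${\cal U}$ the quantity in parentheses is zero for every jump.

\begin{lemma}\label{lemchi}
The functions $s{\mapsto}\chi_s(m)$ are smooth on $\Sigma$. There is a constant $K$, independent of $b$, such that $\|\chi_s(m)\|_*{\leq}K$ for $m{\in}{\cal U}$ and, for $0{\leq}l{\leq}n$,
\begin{align*}
\|\chi_s(m{-}B_l)-B_le_l\|_*&\leq KB_{l-1},&&m\in{\cal U}_+,\\
\|\chi_s(m{+}B_l)+B_ls\|_*&\leq K,&&m\in{\cal U}_- .
\end{align*}
\end{lemma}
\begin{proof}
The interval ${\cal I}{=}[-B_{-1},2D)$ is closed for the unperturbed process, whose transitions there do not depend on $b$. By Lemma~\ref{lemacc}, ${\cal U}$ is accessible for every $s{\in}\Sigma$. So on ${\cal I}$ the function $\chi_s$ solves a finite nonsingular linear system whose coefficients are smooth in $s$ and independent of $b$. From any other state, ${\cal I}$ is reached after a bounded number of jumps. This gives smoothness and the first bound.

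From $m{-}B_l$ the process climbs deterministically until it enters ${\cal I}$. It admits only the rate $a_l$ as long as it is below $-B_{l-1}$. The sum of the vectors attached to this climb does not depend on $s$ and is $B_le_l{+}O(B_{l-1})$. The second bound follows.

For the third one, put $\psi_s(m){=}\chi_s(m){+}ms$. Since $\sum_iu_ia_ie_i{=}(\sum_iu_ia_i)s$, Relation~\eqref{harm} gives
\[
\psi_s(m)=\sum_{i=0}^nu_i(s)\psi_s(m{-}a_i),\qquad m\geq0 .
\]
Thus $\psi_s(m)$ is an average of the values of $\psi_s$ on $[-a_n,-1]{\subset}{\cal I}$, and it is bounded uniformly in $m{\geq}0$ and $s{\in}\Sigma$. The weights of this average are entries of a power of the companion matrix of the recurrence. For $s{\in}\Sigma_\sigma$ this stochastic matrix is irreducible and aperiodic. Hence, for complex $u$ near the compact set $u(\Sigma_\sigma)$ with $\sum_iu_i{=}1$, it has $1$ as a simple eigenvalue and the rest of its spectrum in a fixed disc of radius less than $1$. Its powers are then uniformly bounded in a complex neighborhood of $u(\Sigma_\sigma)$. By Cauchy's inequalities, their derivatives of order at most $r$ are uniformly bounded on $u(\Sigma_\sigma)$. One gets $\sup_{m\geq0}\|\psi_s(m)\|_*{\leq}K$, which implies the third bound.
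\end{proof}

Define
\[
\widehat f(s)=D\sum_{|\alpha|=k}\nu_s^0(m(\alpha))f(\alpha/k)=D\Upsilon(s)\sum_{|\alpha|=k}\binom{k}{\alpha}u(s)^\alpha f(\alpha/k).
\]
This function has positive coordinates and does not depend on $b$.

\begin{proposition}[Slow Dynamics]\label{propslow}
For fixed $k$ and $b$, the field $F^{p_\eps}$ satisfies
\begin{equation}\label{wbound}
\dot w_l\leq K\eps-w_l,\qquad 0\leq l\leq n,
\end{equation}
on all of $\Delta$. In the coordinates $(s,z)$ defined by $w{=}\eps(\widehat f(s){+}z)$, it has the form
\begin{equation}\label{slow}
\begin{cases}
\displaystyle \dot s=\eps\Big(\widehat V(s)+\sum_{l=0}^nz_l\,(R_l(s){-}s)+O(\eps)\Big),\\
\dot z=-z+O(\eps).
\end{cases}
\end{equation}
Here $\widehat V$ and $R_l$ are smooth on $\Sigma$, and the remainders are $O(\eps)$ in the $C^r$ norm on bounded sets of $(s,z)$ with $w{\geq}0$. Furthermore
\[
\lim_{k\to+\infty}\lim_{b\to+\infty}\big\|\widehat V(s)-(f(s){-}s)\big\|_*=0 .
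\]
\end{proposition}
\begin{proof}
The definition of $p_\eps$ gives
\begin{equation}\label{eqw}
\dot w=\eps D\sum_{|\alpha|=k}\nu_x(m(\alpha))f(\alpha/k)-w,
\end{equation}
hence~\eqref{wbound}. The vector $\dot v$ is the sum of the vectors attached to the ordinary transitions, weighted by their rates under $\nu_x$. Add to it the null vector $\nu_x(Q_x^{p_\eps}\chi_s)$. At each state the rates of the ordinary transitions are proportional to the unperturbed ones, so these transitions cancel by~\eqref{harm}. Only large jobs remain, and one gets the exact identity
\begin{multline}\label{eqv}
\dot v=\sum_{l=0}^nw_l\sum_{m\geq0}\nu_x(m)\frac{\chi_s(m{-}B_l)-\chi_s(m)}{B_l}\\
+\eps D\sum_{l=0}^n\sum_{|\alpha|=k}\nu_x(m(\alpha))f_l(\alpha/k)\frac{\chi_s(m(\alpha){+}B_l)-\chi_s(m(\alpha))}{B_l}.
\end{multline}
Let $R_l(s)$ and $E(s)$ be the coefficients of $w_l$ and of $\eps$ in this expression when $\nu_x$ is replaced by $\nu_s^0$.

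If $w{=}\eps(\widehat f(s){+}z)$, the smoothness of $\nu_x$ in $(x,\eps)$ shows that $\nu_x{=}\nu_s^0{+}O(\eps)$, in the $C^r$ norm in $(s,z)$. Relations~\eqref{eqw} and~\eqref{eqv} become
\[
\dot w=\eps(-z+O(\eps)),\qquad \dot v=\eps\Big(\widehat V+\sum_lz_lR_l+O(\eps)\Big),\quad\text{ with }\widehat V=\sum_l\widehat f_lR_l+E .
\]
Since $\dot s{=}(\dot v{+}s\sum_l\dot w_l)/(1{-}|w|)$ and $\dot z{=}\dot w/\eps{-}\diff\widehat f(s)\dot s$, this is~\eqref{slow}.

By Lemma~\ref{lemchi}, for fixed $k$, both $\|R_l{-}e_l\|_*$ and $\|E{+}|\widehat f|s\|_*$ are $O(1/b)$. So $\widehat V$ converges to $\widehat f{-}|\widehat f|s$ as $b$ goes to infinity.

It remains to prove that $\widehat f$ converges to $f$ in $C^r(\Sigma)$ as $k$ goes to infinity. Since $1{\leq}a_i/D{\leq}1{+}1/k$, the functions $D\Upsilon(s)$ and $u(s)$ converge to $1$ and $s$ in $C^r(\Sigma)$. The Bernstein polynomial $\sum_\alpha\binom{k}{\alpha}u^\alpha f(\alpha/k)$ converges to $f(u)$ with all its derivatives. Indeed, a derivative of order $d$ along the edges of $\Sigma$ is $k!/(k{-}d)!$ times a multinomial average of differences of $f$ of order $d$ and step $1/k$, and the law of large numbers applies uniformly in $u$.
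\end{proof}

The same sample can be read from the occupancy. Under the restriction of $\nu_s^0$ to $\N$, one has $m{=}m(\alpha)$ with $\alpha_n$ binomial with parameters $k{-}1$ and $u_n(s)$, and $|m/D{-}1{+}\alpha_n/(k{+}1)|{\leq}2/k$. Consequently, for any $\beta{>}0$,
\begin{equation}\label{read}
\lim_{k\to+\infty}\,\sup_{s\in\Sigma}\,\nu_s^0\left(\{m\in\N:|m/D-(1{-}s_n)|>\beta\}\right)=0 .
\end{equation}

\subsection{Universality}
A vector field $V$ on $\Sigma$ is {\em inward} if $\sum_iV_i{=}0$ and $V_i(s){>}0$ whenever $s_i{=}0$. An invariant manifold is {\em normally attracting} if the linearized flow contracts its normal bundle exponentially, and faster than any tangent vector. A fixed point or a periodic orbit which is linearly stable inside such a manifold is then linearly stable in the whole space.

We use the following case of the persistence theorem of Fenichel~\cite{Fenichel} and Hirsch et al.~\cite[Theorem~4.1]{HPS}. Consider the field $(\dot s,\dot z){=}(0,-z)$ on the product of a torus and a ball. Every field sufficiently close to it in the $C^r$ norm has a normally attracting invariant graph $\{z{=}h(s)\}$. This graph contains all orbits which stay for all $t{\in}\R$ in a fixed neighborhood of $\{z{=}0\}$, and $h$ tends to $0$ in the $C^r$ norm with the size of the perturbation.

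\begin{theorem}[Universality]\label{thuniv}
Let $n,r{\geq}1$, $\delta{>}0$, and let $V$ be a smooth inward vector field on $\Sigma$. There exist a ${\cal T}$-link with $2n{+}2$ bit rates and a ${\cal D}$-link with $2n{+}3$ bit rates, each of which has the following properties. There are a constant $\tau{>}0$, a $C^r$ embedding $\Psi{:}\Sigma{\to}{\cal H}$ and an inward vector field $\widetilde V$ such that
\begin{enumerate}
\item[{\em (i)}] $\|\widetilde V{-}V\|_{C^r(\Sigma)}{\leq}\delta$ and $F(\Psi(s))=\tau\diff\Psi(s)\widetilde V(s)$ for all $s{\in}\Sigma$;
\item[{\em (ii)}] $\Psi(\Sigma)$ is normally attracting and contains the global attractor ${\cal K}$;
\item[{\em (iii)}] for each $y{\in}[0,1]$ there is a class $j$ such that
\[
P_j(\Psi(s))\geq1{-}\delta\ \text{ if }s_n\geq y{+}\delta,\qquad P_j(\Psi(s))\leq\delta\ \text{ if }s_n\leq y{-}\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
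Multiplying $V$ by a positive constant only changes $\tau$ and $\delta$. One can therefore assume that $f(s){=}s{+}V(s)$ has positive coordinates on $\Sigma$. One can also assume that $\delta$ is so small that any field within $\delta$ of $V$ is inward. The parameters are chosen in the order $\sigma$, $k$, $b$, $\eps$.

\smallskip\noindent
{\em Choice of the link.} Let $\iota(s){=}\sigma(1,\ldots,1){+}(1{-}(n{+}1)\sigma)s$ be the homothety from $\Sigma$ onto $\Sigma_\sigma$. Take $\sigma$ small enough that
\begin{itemize}
\item $V_i(s){\geq}3\sigma$ whenever $s_i{\leq}\sigma$;
\item $|\iota(s){-}s|{\leq}\delta/4$ on $\Sigma$;
\item the pull-back by $\iota$ of any field within $2\sigma$ of $V$ in $C^r(\Sigma_\sigma)$ is within $\delta$ of $V$ in $C^r(\Sigma)$.
\end{itemize}
By Proposition~\ref{propslow}, choose $k$ and then $b$ so that $\|\widehat V{-}V\|_*{\leq}\sigma$. We also require that $1/D{\leq}\delta/4$ and that the supremum in~\eqref{read}, with $\beta{=}\delta/4$, is at most $\delta/2$.

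For $\eps{>}0$ the rule $p_\eps$ uses all the $2n{+}2$ rates. Apply Proposition~\ref{propT} with $\Theta{=}\{0,\ldots,D\}$, followed by Proposition~\ref{propD} in the case of downgrading. One gets a link whose field $F$ is within $\eps^2$ of $F^{p_\eps}$ in $C^r(\Delta)$. For each $\theta{\in}\Theta$, it has a class $j$ such that
\begin{equation}\label{probe}
\sup_{x\in\Delta}\big|P_j(x)-\nu_x([0,\theta))\big|\leq\eps .
\end{equation}
A perturbation of size $\eps^2$ changes $\dot s$ and $\dot w$ by $O(\eps^2)$ and $\dot z$ by $O(\eps)$. So $F$ also satisfies~\eqref{wbound} and~\eqref{slow}, with constants independent of $\eps$.

\smallskip\noindent
{\em Location of the complete orbits.} A complete orbit lies in $\Delta$; under ${\cal D}$ this follows from~\eqref{count}. Integrating~\eqref{wbound} from $-\infty$ gives $w_l{\leq}K\eps$ at all times. Hence $z$ stays in a bounded set independent of $\eps$. The second equation of~\eqref{slow} then gives $z{=}O(\eps)$, and the first one gives $\dot s{=}\eps(\widehat V(s){+}O(\eps))$. For $\eps$ small, it follows that $\dot s_i{\geq}\eps\sigma$ whenever $s_i{\leq}\sigma$. If $s_i$ were at most $\sigma$ at some time, it would be negative at an earlier time. Therefore every complete orbit satisfies $s{\in}\Sigma_\sigma$ and $z{=}O(\eps)$ at all times.

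\smallskip\noindent
{\em The invariant manifold.} Fix $0{<}z_*{<}\min_{l,s}\widehat f_l(s)$. On $\Sigma{\times}\{|z|{\leq}z_*\}$ the field~\eqref{slow} differs from $(0,-z)$ by $O(\eps)$ in the $C^r$ norm. Multiply this difference by a fixed smooth function of $s$, equal to $1$ on $\Sigma_\sigma$ and supported in the interior of $\Sigma$, and regard $\Sigma$ as a subset of an $n$-dimensional torus. For $\eps$ small, the persistence theorem gives an invariant graph $z{=}h(s)$, with $h{\to}0$ in the $C^r$ norm as $\eps{\to}0$. By the previous step, the part of this graph above $\Sigma_\sigma$ contains all complete orbits of $F$. It is normally attracting in $\Delta$. Under ${\cal D}$, the additional direction of ${\cal H}$ is contracted at rate $1$ by~\eqref{count}, while tangential rates are $O(\eps)$.

On this part of the graph, \eqref{slow} reads $\dot s{=}\eps V_\eps(s)$, where $V_\eps$ converges to $\widehat V$ in $C^r(\Sigma_\sigma)$ as $\eps{\to}0$. Let $\Psi(s)$ be the point of the graph above $\iota(s)$, let $\widetilde V$ be the pull-back of $V_\eps$ by $\iota$, and let $\tau{=}\eps$. For $\eps$ small, (i) and (ii) hold.

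Finally, let $j$ be the class given by~\eqref{probe} for $\theta{=}\lceil(1{-}y)D\rceil$. One has $P_j(\Psi(s)){=}\nu^0_{\iota(s)}([0,\theta)){+}O(\eps)$. Under the restriction of $\nu^0_{\iota(s)}$ to $\N$, the ratio $m/D$ is within $\delta/2$ of $1{-}s_n$ with probability at least $1{-}\delta/2$, and $\theta/D$ is within $\delta/4$ of $1{-}y$. This gives (iii) for $\eps$ small.
\end{proof}

\section{Applications}\label{App}
Each of the three corollaries below holds both for ${\cal T}$ and for ${\cal D}$. They use Theorem~\ref{thuniv} with $r{=}1$.

\subsection*{Metastability}
\begin{corollary}\label{cormeta}
For every integer $d{\geq}1$ there is a link with exactly $d$ asymptotically stable fixed points. If $X^N(0)$ converges to one of them, $x^*$, then for every $\delta{>}0$ there is $\kappa{>}0$ such that
\[
\lim_{N\to+\infty}\P\Big(\sup_{t\leq e^{\kappa N}}|X^N(t)-x^*|\leq\delta\Big)=1 .
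\]
\end{corollary}
\begin{proof}
Take $n{=}1$ and an inward field with $2d{-}1$ simple zeros. Any field $C^1$-close to it has $d$ sinks, $d{-}1$ sources and no other zero. The first assertion follows from (i) and (ii) of Theorem~\ref{thuniv}.

Choose $\beta{<}\delta$ and $T{\geq}1$ so that the trajectories starting within $2\beta$ of $x^*$ stay within $\delta/2$ of $x^*$, and are within $\beta/2$ of $x^*$ at time $T$. Apply Proposition~\ref{propavg} with accuracy $\beta/2$, taking $\delta'{\leq}\beta$. Start from a state within $\beta$ of $x^*$ and within $\delta'$ of ${\cal H}$. Except with exponentially small probability, the process stays within $\delta$ of $x^*$ on $[0,T]$ and is within $\beta$ of $x^*$ at time $T$. Since $m^N(0){=}o(N)$, Relation~\eqref{expmom} shows that at each time $lT$ the process is within $\delta'$ of ${\cal H}$, except with a probability exponentially small uniformly in $l$. A union bound over $l{\leq}e^{\kappa N}$, with $\kappa$ small, concludes the proof.
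\end{proof}

\subsection*{Failure of the Fixed Point Approximation}
Uniqueness of the fixed point is not enough to justify its use.
\begin{corollary}\label{corfp}
For every $\delta{>}0$ there is a link with a unique fixed point $x^*$ and a unique periodic orbit $\Gamma$, such that $\Pi^N$ converges to the invariant probability carried by $\Gamma$. For some class $j$,
\[
P_j(x^*)\geq1-\delta\quad\text{ and, at equilibrium, }\quad\lim_{N\to+\infty}\P(m^N<\theta_j)\leq\delta .
\]
\end{corollary}
As arrivals are Poisson, $\P(m^N{<}\theta_j)$ is the equilibrium probability that a class $j$ job gets its requested rate.
\begin{proof}
Take $n{=}2$ and use polar coordinates $(\varrho,\vartheta)$ around the center of $\Sigma$. Let $\varrho_0$ be the radius of the circle on which the minimum of $s_2$ is $1/6$. Consider the inward field
\[
\dot\varrho=\varrho(\varrho_0^2-\varrho^2),\qquad\dot\vartheta=\varphi(\varrho),
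\]
where $\varphi$ is smooth, equal to $1$ near $[0,\varrho_0]$, and zero near the boundary of $\Sigma$. Multiply it by a positive smooth function so that the circle spends more than a fraction $1{-}\delta/2$ of its period in $\{s_2{<}1/5\}$. The resulting field has a hyperbolic source with $s_2{>}3/10$, and a hyperbolic periodic orbit which attracts all other points. These properties persist under small $C^1$ perturbations.

Apply Theorem~\ref{thuniv} with a sufficiently small error, and use (iii) with $y{=}1/4$. The link has a unique fixed point $x^*$ and a unique periodic orbit $\Gamma$, which is asymptotically stable in ${\cal H}$. If $\mu_\Gamma$ is the invariant probability on $\Gamma$, then $P_j(x^*){\geq}1{-}\delta$ and $\mu_\Gamma(P_j){\leq}\delta$ for some class $j$. Every invariant probability of the flow is a mixture of $\mu_\Gamma$ and the Dirac mass at $x^*$. By Proposition~\ref{propeq}, it remains to show that $\Pi^N(B){\to}0$ for some ball $B$ centered at $x^*$. We compare two exponential rates, in the manner of Freidlin and Wentzell~\cite{FW}.

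Let $(x(t),t{\in}\R)$ be an orbit going from $x^*$ to $\Gamma$. Take disjoint small neighborhoods $U$ of $\Gamma$ and $O$ of $x(0)$ in $\R^{\cal A}$. The basin of $\Gamma$ is open in ${\cal H}$. So, for $T$ large, $\phi_T$ maps all points of ${\cal H}$ in a neighborhood of $U{\cup}O$ into a compact subset of the interior of $U$. Stationarity, Proposition~\ref{propavg} and~\eqref{expmom} give, for some $\kappa_0{>}0$,
\[
\Pi^N(U)\geq\Pi^N(U)+\Pi^N(O)-2e^{-\kappa_0N},
\]
that is, $\Pi^N(O){\leq}2e^{-\kappa_0N}$.

The coordinates of $x^*$ are positive. Hence there is $p_0{>}0$ such that, in a fixed neighborhood of $x^*$, the next jump is a departure of any given rate with probability at least $p_0$. The same bound holds for an admission of any given rate when $m^N{<}\min_j\theta_j$.

Let $B$ have a small radius $\beta$. Choose $T'{\geq}1$ with $|x(-T'){-}x^*|{<}\beta$, and states $\ell^N$, with occupancy below all thresholds, such that $\ell^N/N{\to}x(-T')$. From any state in $B$ one can reach $\ell^N$ in at most $2\beta N$ jumps, by making the necessary departures first and the necessary admissions afterwards. Given this sequence of jumps, its mean duration is at most $K\beta$, with $K$ independent of $\beta$. So $\ell^N$ is reached before time $2K\beta$ with probability at least $p_0^{2\beta N}/2$.

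For $\beta$ small, $x(t)$ is interior to $O$ for $-2K\beta{\leq}t{\leq}0$. By the strong Markov property and Proposition~\ref{propavg}, once $\ell^N$ has been reached in this way, $X^N(T')$ is in $O$ with probability at least $1/2$ for $N$ large. Therefore
\[
\frac14\,p_0^{2\beta N}\,\Pi^N(B)\leq\Pi^N(O)\leq2e^{-\kappa_0N}.
\]
Since $p_0$ and $\kappa_0$ do not depend on $\beta$, a small enough $\beta$ gives $\Pi^N(B){\to}0$.
\end{proof}

\subsection*{Chaos}
\begin{corollary}\label{corchaos}
There is a link whose limiting dynamical system contains a suspended Smale horseshoe. In particular it has positive topological entropy and infinitely many periodic orbits.
\end{corollary}
\begin{proof}
Take $n{=}3$. Place the suspension of the horseshoe map of a disc in a solid torus interior to $\Sigma$, and extend it to an inward field by a partition of unity. Hyperbolic sets of flows persist, up to orbit equivalence, under small $C^1$ perturbations; see Chapter~18 of Katok and Hasselblatt~\cite{KH}. Theorem~\ref{thuniv} gives the result.
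\end{proof}

\subsection*{Gradual Downgrading}
Under ${\cal T}$ and ${\cal D}$, an arrival can reverse the order of two values of the occupancy. Under ${\cal G}$ it cannot, since $m{\mapsto}m{+}A_j(m)$ is nondecreasing. An example is the policy which gives each request what fits under its threshold,
\[
A_j(m)=\min\big(A_j,\max(1,\theta_j{-}m)\big).
\]
For such policies the convergence theorem of Fricker et al.~\cite{FGRT} extends to arbitrary thresholds.

\begin{theorem}\label{thgrad}
Every ${\cal G}$-link has a unique fixed point $x^*$, and it attracts all of ${\cal H}$. At equilibrium, $X^N$ converges to $x^*$ and the law of $m^N$ converges to $\pi_{x^*}$.
\end{theorem}
\begin{proof}
The distribution $\pi_x$ is defined for all $x{\geq}0$ with $\Lambda{<}\croc{{\cal A},x}{<}\sum_j\lambda_jA_j$. For such an $x$ and $l{\geq}1$, put
\[
\xi_l=\sum_{a\geq l}x_a,\qquad \Phi_l(\xi)=\sum_{j=1}^J\lambda_j\,\pi_x\left(\{m:A_j(m)\geq l\}\right).
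\]
The limiting equation is $\dot\xi{=}\Phi(\xi){-}\xi$. As the mean drift under $\pi_x$ is zero, $|\Phi(\xi)|{=}|\xi|{=}\croc{{\cal A},x}$.

We claim that if $\xi{\leq}\xi'$ and $\xi{\neq}\xi'$, then $\Phi(\xi){\leq}\Phi(\xi')$ and $\Phi_2(\xi){<}\Phi_2(\xi')$. Couple the two processes $m$ and $m'$ by using the same arrivals. For departures, use a Poisson process of unit intensity on $(0,\infty)^2$. At a point $(t,y)$, decrease $m$ by the number of $l$ with $\xi_l{\geq}y$, and $m'$ by the number of $l$ with $\xi'_l{\geq}y$. The order $m'{\leq}m$ is preserved. By tightness the pair has an invariant distribution on $\{m'{\leq}m\}$, and so $\Phi(\xi){\leq}\Phi(\xi')$.

By~\eqref{Cond} some class $j$ has $A_j{\geq}2$. Let $\theta$ be the least $m$ with $A_j(m){=}1$. From any state of the pair, one departure can make $m'{<}m$. Further departures can bring $m$ below $\theta$ without reducing the gap. Arrivals of the class requesting the rate $1$ can then bring $m$ exactly to $\theta$. The invariant distribution therefore charges $\{m'{<}\theta{=}m\}$, which proves the claim.

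We now use the argument of Crandall and Tartar~\cite{CT}. Let $\xi{\neq}\xi'$ correspond to nearby points of ${\cal H}$. Their coordinatewise maximum $\xi{\vee}\xi'$ is in the domain of $\Phi$ and differs from both. By the claim,
\[
|\Phi(\xi){-}\Phi(\xi')|=2|\Phi(\xi){\vee}\Phi(\xi')|-2c_0<2|\Phi(\xi{\vee}\xi')|-2c_0=|\xi{-}\xi'| .
\]
By subdividing a segment, this strict inequality extends to all pairs of distinct points of ${\cal H}$. Since ${\cal H}$ is compact, $\Phi$ has a unique fixed point $\xi^*$. Along a trajectory, the right derivative of $|\xi{-}\xi^*|$ is at most $|\Phi(\xi){-}\xi^*|{-}|\xi{-}\xi^*|$. This function is continuous, and negative away from $\xi^*$, so every trajectory converges to $\xi^*$. The last assertion follows from Proposition~\ref{propeq}.
\end{proof}

\end{document}
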